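\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Tmix}{T_{\mathit{mix}}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\st}[1]{\mathsf{#1}}

\title{Constant Mixing Time of Glauber Dynamics With Parallel Updates: Examples and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Parallel Glauber dynamics for the hard-core model resamples a random independent set of vertices in each time
slot. Leconte, Ni and Srikant proved that it mixes in $O(\log n)$ slots on bounded-degree graphs with small
fugacities, if every vertex is updated with probability bounded away from zero. We ask whether a well-chosen
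distribution of update sets can remove the logarithm. For a common fugacity $\lambda$, we prove that bounded
mixing time is achievable on some family of arbitrarily large connected bounded-degree graphs if and only if
$\lambda$ is algebraic. Some of these examples satisfy the small-fugacity conditions. We also prove
$\Omega(\log n)$ lower bounds that hold for every distribution of update sets, on connected bounded-degree
graphs with fugacities in a fixed compact subinterval of $(0,\infty)$. They apply to all such bipartite graphs,
and with high probability to any such graph whose fugacities are drawn independently from bounded densities.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a graph on $n$ vertices in which each vertex $v$ has a \emph{fugacity} $\lambda_v>0$. Write
$\mathcal N_v$ for the neighborhood of $v$ and $\Omega$ for the family of independent sets. We identify
$\sigma\in\Omega$ with its indicator vector. The \emph{hard-core distribution} on $\Omega$ is
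\[
\pi(\sigma)=\frac{\lambda^\sigma}{Z},\qquad \lambda^\sigma=\prod_{v\in\sigma}\lambda_v,\qquad
Z=\sum_{\sigma\in\Omega}\lambda^\sigma .
\]

\emph{Parallel Glauber dynamics} is a Markov chain for $\pi$ that arose in wireless scheduling
\cite{NS,JLNSW}. In each time slot it draws an independent set from a fixed distribution, which we call the
\emph{schedule}, and resamples the vertices of that set. Let $q_v$ be the probability that $v$ is drawn.
Leconte, Ni and Srikant \cite[Corollary 2]{LNS} proved that
\begin{equation}\label{eq:LNS}
\Tmix(\epsilon)\le\frac{\log(\epsilon^{-1}n\,q_{\max}/q_{\min})}{q_{\min}(1-b)}
\qquad\text{if}\qquad
b=\max_{v\in V}\sum_{w\in\mathcal N_v}\frac{\lambda_w}{1+\lambda_w}<1 .
\end{equation}
On bounded-degree graphs $q_{\min}$ can be made a constant, and the bound is then $O(\log n)$. For a common
fugacity, the same order is now known throughout the tree-uniqueness regime, both for such schedules
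\cite{BCCPSV} and for systematic scans \cite{BR}.

Two kinds of lower bound suggest that the logarithm cannot be avoided. Hayes and Sinclair \cite{HS} showed that
single-site dynamics on a bounded-degree graph needs $\Omega(n\log n)$ steps when each site is selected with
probability $O(1/n)$. Feng, Sun and Yin \cite{FSY} and Guo, Jerrum and Liu \cite{GJL} showed that distributed
samplers need $\Omega(\log n)$ rounds, already for spin systems on a path. These arguments use the fact that
distant parts of the graph evolve independently, or nearly so. A general schedule can correlate the updates of
distant vertices, so it is not covered by them. This leaves two questions:\\
(1) \emph{Can some schedule mix in $o(\log n)$ slots on large connected graphs of bounded degree, at a fixed
fugacity?}\\
(2) \emph{When is the order $\log n$ optimal among all schedules?}

The answer to the first question is yes, and the mixing time can even be bounded. We determine exactly the common
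fugacities $\lambda$ at which this happens: there are arbitrarily large connected graphs of bounded degree that
have schedules with bounded mixing time \emph{if and only if $\lambda$ is algebraic} (Corollary~\ref{cor:iff}).
The degree bound and the time bound depend on $\lambda$. The examples include the uniform distribution on
independent sets, and also instances of (\ref{eq:LNS}) with arbitrarily small $b$. In each slot the schedule
uses one shared random index from a set of constant size, together with private coin tosses. The constants are
large, and we do not propose these schedules for practical use.

The main step is an exact simulation theorem. Replace each vertex of any graph by a copy of $K_4$ minus an edge.
Then, at any fugacities that are constant on each copy, resampling a union of copies is \emph{equal} to a finite
sequence of single-site updates, each performed with a suitable probability (Theorem~\ref{thm:block}). For
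periodic strips built from these copies, this gives a dichotomy. The best mixing time is bounded if the transfer
matrix has only one nonzero eigenvalue, and it is $\Omega(\log n)$ otherwise (Theorem~\ref{thm:strip}).

Exact mixing in finitely many steps has been studied for lazy transpositions \cite{AH}, for gossip averaging
\cite{SLJJ}, and for projections onto specially designed partitions of a state space \cite{CLW}. Here the moves
are the prescribed hard-core updates, and the number of slots must not grow with the graph.

For the second question, consider connected bounded-degree graphs with fugacities in a fixed compact subinterval
of $(0,\infty)$. We show that every schedule needs $\Omega(\log n)$ slots if the graph is bipartite. The same
holds with high probability on any such graph if the fugacities are independent and have bounded densities.
Finally, schedules with a bounded range of dependence need $\Omega(\log n)$ slots at all fugacities
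(Theorem~\ref{thm:lower}). So the odd cycles, the tuned fugacities and the shared randomness in our examples are
all needed.

Section~\ref{sec:model} describes the dynamics, and Section~\ref{sec:tools} collects tools for bounding mixing
times. Section~\ref{sec:fast} constructs the fast schedules, Section~\ref{sec:lower} proves the lower bounds, and
Section~\ref{sec:conclusion} concludes.

\section{Parallel Updates and Programs}\label{sec:model}

Let $p_v=\lambda_v/(1+\lambda_v)$, and let $(q_{\mathbf m})_{\mathbf m\in\Omega}$ be a schedule. The chain of
\cite{NS,LNS} moves from $\sigma(t-1)$ to $\sigma(t)$ as follows, with fresh randomness in each slot.

\medskip
\noindent\hrulefill\\
\textbf{One Slot of Parallel Glauber Dynamics}

\noindent\hrulefill
\begin{itemize}
\item[1.] Draw an independent set $\mathbf m$ from the schedule.
\item[2.] Each $v\in\mathbf m$ tosses a coin with heads probability $p_v$. It belongs to $\sigma(t)$ exactly when
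the coin shows heads and $\mathcal N_v\cap\sigma(t-1)=\emptyset$.
\item[3.] The vertices outside $\mathbf m$ do not change.
\end{itemize}
\noindent\hrulefill
\medskip

For $B\subseteq V$, let $K_B$ be the kernel that resamples $B$ from $\pi$ given the configuration outside $B$.
As an operator on functions it is a conditional expectation, and hence an orthogonal projection in $L^2(\pi)$.
We write $K_v$ for $K_{\{v\}}$. Kernels of disjoint sets with no edge between them commute, and the transition
matrix of the chain is
\[
P=\sum_{\mathbf m}q_{\mathbf m}K_{\mathbf m},\qquad K_{\mathbf m}=\prod_{v\in\mathbf m}K_v .
\]
Every row of $K_V$ equals $\pi$.

\begin{definition}
For $s\in[0,1]$, the \emph{thinned update} $K_v^s=(1-s)I+sK_v$ updates $v$ with probability $s$. A
\emph{program on $B$} is a finite product $K_{v_1}^{s_1}\cdots K_{v_L}^{s_L}$ with all $v_i\in B$.
\end{definition}

\section{Tools for Bounding the Mixing Time}\label{sec:tools}

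\begin{definition}
With $\|\cdot\|$ denoting total variation distance, let
\[
\Tmix(\epsilon)=\inf\Big\{t:\max_{\sigma\in\Omega}\|P^t(\sigma,\cdot)-\pi\|\le\epsilon\Big\},
\qquad \Tmix=\Tmix(1/4).
\]
\end{definition}

Our upper bounds come from Doeblin's minorization argument.

\begin{lemma}\label{lem:doeblin}
Suppose that $L$ schedules have transition matrices $P_1,\dots,P_L$ with $P_1\cdots P_L=K_V$. Then their uniform
mixture is a schedule with $\Tmix(\epsilon)\le 2L^{L+1}\log(1/\epsilon)$ for all $\epsilon\le1/4$.
\end{lemma}

\begin{proof}
Let $\alpha=L^{-L}$. Expanding the power gives $P^L=\alpha K_V+(1-\alpha)P'$, where $P'$ is stochastic and
$\pi P'=\pi$. Therefore $P^{jL}=(1-(1-\alpha)^j)K_V+(1-\alpha)^j(P')^j$. Take
$j=\lceil\alpha^{-1}\log(1/\epsilon)\rceil$.
\end{proof}

For lower bounds we combine small biases from many distant regions, as in \cite{HS}.

\begin{lemma}\label{lem:test}
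Let $Y_1,\dots,Y_m$ be $\{0,1\}$-valued functions of $\sigma(t)$. Suppose they are independent under each of two
initial distributions, and that each $Y_i$ has mean at least $\delta>0$ larger under the first than under the
second. If $m\delta^2>4$, then $\Tmix>t$.
\end{lemma}

\begin{proof}
In both cases $\sum_iY_i$ has variance at most $m/4$. By Chebyshev's inequality, it deviates from its mean by
$m\delta/2$ or more with probability at most $1/(m\delta^2)<1/4$. So the two laws of $\sigma(t)$ are at distance
greater than $1/2$, which is impossible if $\Tmix\le t$.
\end{proof}

The next lemma produces biases that do not depend on the schedule. Let $B_t(S)$ be the set of vertices within
distance $t$ of $S$. For $D\subseteq V$, let $Z_D$ and $\pi_D$ be the partition function and the hard-core
distribution of the induced subgraph $G[D]$. We regard $\pi_D$ as a distribution on $\Omega$.

\begin{lemma}\label{lem:static}
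Let $t\ge1$. For $i=1,\dots,m$, let $S_i,D_i,D_i'\subseteq V$ satisfy $B_{t-1}(S_i)\subseteq D_i\cap D_i'$.
Suppose that the sets $D_i\cup D_i'$ are pairwise disjoint with no edges between them, and that the marginals of
$\pi_{D_i}$ and $\pi_{D_i'}$ on $S_i$ are at distance at least $\delta>0$. If $m\delta^2>4$, then $\Tmix>t$ for
every schedule.
\end{lemma}

\begin{proof}
Let $D=\bigcup_iD_i$ and $S=\bigcup_iS_i$, and draw $\sigma(0)$ from $\pi_D$. Run a second chain $\eta$ from
$\eta(0)=\sigma(0)$ with the same update sets and coins, but keep all vertices outside $D$ unoccupied. Every
update of $\eta$ preserves $\pi_D$, so $\eta(t)$ has law $\pi_D$.

After $j\ge1$ slots, the two chains can differ only within distance $j-1$ of $V\setminus D$. Hence $\sigma(t)$
and $\eta(t)$ agree on $S$. Since $\pi_D$ is the product of the $\pi_{D_i}$, the restrictions of $\sigma(t)$ to
the sets $S_i$ are independent, and their laws are the marginals of the $\pi_{D_i}$. The same argument applies to
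the sets $D_i'$. Now use Lemma~\ref{lem:test}, with $Y_i$ the indicator of an event on $S_i$ that attains the
total variation distance.
\end{proof}

\section{Schedules With Constant Mixing Time}\label{sec:fast}

The \emph{diamond} is the graph on $\{1,2,3,4\}$ in which all pairs except $\{1,2\}$ are adjacent. Let $H$ be a
graph with a parameter $\lambda_x>0$ at each vertex $x$. We form $H^\diamond$ by replacing each $x$ with a diamond
$M_x$ whose four vertices have fugacity $\lambda_x$, and joining all of $M_x$ to all of $M_y$ whenever $xy$ is an
edge of $H$. For $U\subseteq V(H)$, let $U^\diamond=\bigcup_{x\in U}M_x$.

Under the hard-core distribution of $H^\diamond$, the set of nonempty diamonds has the hard-core distribution of
$H$ with fugacities
\begin{equation}\label{eq:effective}
\Lambda_x=4\lambda_x+\lambda_x^2 .
\end{equation}
Given this set, the nonempty diamonds are independent, and the law of each depends only on its own fugacity.

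We first study a small averaging problem that describes one diamond and its surroundings. Fix $\lambda>0$ and
$\kappa\ge0$, and consider the following weighted states.
\[
\begin{array}{c|ccccccc}
\text{state}&\st0&\st1&\st2&\st{12}&\st3&\st4&\st5\\ \hline
\text{weight}&1&\lambda&\lambda&\lambda^2&\lambda&\lambda&\kappa
\end{array}
\]
State $\st0$ will represent an empty diamond with no occupied neighbor, and state $\st5$ an empty diamond with an
occupied neighbor. The others are the nonempty independent sets of the diamond. We call $\st3,\st4,\st5$ the
\emph{leaves}, and omit $\st5$ if $\kappa=0$.

For a real function $h$ on the states, the \emph{mass} of a set is the weighted sum of $h$ over it. To
\emph{average} over a set is to replace the values on it by their weighted mean. We use these operators:
\begin{itemize}
\item $A_1$ averages over $\{\st0,\st1\}$ and, separately, over $\{\st2,\st{12}\}$;
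\item $A_2$ averages over $\{\st0,\st2\}$ and, separately, over $\{\st1,\st{12}\}$;
\item for each leaf $\ell$, $A_\ell$ averages over $\{\st0,\ell\}$.
\end{itemize}
A \emph{move} is either $A_5$ or one of the operators $A_i^s=(1-s)I+sA_i$ with $1\le i\le4$ and $s\in[0,1]$.
Moves preserve the total mass.

\begin{lemma}\label{lem:steer}
Every function $h$ of total mass zero can be taken to the zero function by finitely many moves.
\end{lemma}

\begin{proof}
Let $Q=\{\st1,\st2,\st{12}\}$. The product $A_Q=A_1A_2$ averages over $Q\cup\{\st0\}$. The plan is to store values
of both signs in $Q$, use the negative one to cancel the leaves exactly, and finish with $A_Q$. Throughout, $h$
denotes the current function. By linearity we may replace $h$ by $-h$ at any time.

The operators $A_Q,A_3,A_4,A_5$ are orthogonal projections for the weighted inner product, and each averages over
a set containing $\st0$. If some of them are applied cyclically, then by the convergence of alternating
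projections the values on the union of their sets tend to the weighted mean over that union. The other values do
not change. We refer to finitely many such cycles as \emph{equilibrating}.

\medskip\noindent
\emph{Step 1.} Call $h$ \emph{ready} if it equals a positive constant on $Q$ while $A_Qh$ is negative on $Q$. We
show that we can reach either zero or, up to sign, a ready function. Apply $A_Q$, and let $y$ be the resulting
value on $Q\cup\{\st0\}$.

Suppose that $y=0$ and $h\ne0$. Then two leaves have opposite signs, and at least one of the two is $\st3$ or
$\st4$. By symmetry we may assume $h(\st3)>0>h(\ell)$ for some leaf $\ell$. Apply $A_3^s$ with $s>0$, then $A_Q$,
then $A_\ell$. The result equals a positive constant on $Q$. As $s\to0$ this constant tends to zero, while the
value at $\st0$ tends to a negative limit. So the result is ready for small $s$.

Suppose instead that $y\ne0$, say $y>0$. Then some leaf $\ell$ has negative mass. Equilibrate with $A_Q$ and all
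leaf operators except $A_\ell$, until every value except $h(\ell)$ is positive. Choose a leaf $\ell'\ne\ell$,
which now has positive mass. Equilibrate with $A_Q$ and all leaf operators except $A_{\ell'}$, until every value
except $h(\ell')$ is negative. During this process $h$ stays constant on $Q$, and only $A_Q$ changes that
constant. Consider the first application of $A_Q$ that makes it nonpositive. If it becomes zero, stop there and
use the previous case. Otherwise, stop just before this application, when $h$ is ready.

\medskip\noindent
\emph{Step 2.} Let $h$ be ready, with value $y>0$ on $Q$. On $Q\cup\{\st0\}$ we have $h=y-\beta\mathbf 1_{\st0}$
with $\beta>0$. Put $p=\lambda/(1+\lambda)$. Applying $A_1^sA_2^s$ produces the values
\[
h(\st1)=h(\st2)=y-\beta s(1-p)(1-sp),\qquad h(\st{12})=y-\beta s^2(1-p)^2 .
\]
In particular, $h(\st1)=h(\st2)<h(\st{12})$ for $0<s<1$. The mass of $Q$ is continuous in $s$, positive at $s=0$
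and negative at $s=1$. Let $s^*\in(0,1)$ be its largest zero in this interval. At $s=s^*$ we must have
$h(\st1)=-2\gamma$ for some $\gamma>0$. Taking $s$ slightly larger than $s^*$, we obtain a function for which $Q$
has mass $-\delta$, where
\begin{equation}\label{eq:reservoir}
h(\st1)\le-\gamma,\qquad 0<\delta\le\frac{\lambda\gamma}{2+\lambda}.
\end{equation}

\medskip\noindent
\emph{Step 3.} State $\st0$ and the leaves now have total mass $\delta$. Equilibrate with the leaf operators until
all of these states have positive values. Each leaf then has mass in $(0,\delta)$.

We clear the leaves one at a time, using only $A_1^s$ and the leaf operators. Before each leaf is treated, we will
have $h(\st0)\ge0$, the cleared leaves will be zero, and the other leaves will be unchanged. The moves we use
preserve the combined mass of $\st0$, $\st1$ and the leaves, which is at most $\delta-\lambda\gamma$. Since the
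leaves are nonnegative, (\ref{eq:reservoir}) gives
\[
(A_1h)(\st0)\le\frac{\delta-\lambda\gamma}{1+\lambda}\le-\delta .
\]
Let $\ell$ be the next leaf, with mass $\mu\in(0,\delta)$. As $h(\st0)\ge0$, there is an $s\in[0,1]$ with
$(A_1^sh)(\st0)=-\mu$. Apply this move and then $A_\ell$. Now $h(\st0)=h(\ell)=0$, and we can continue with the
next leaf.

When all leaves are zero, $Q\cup\{\st0\}$ has mass zero, and $A_Q$ gives the zero function.
\end{proof}

Lemma~\ref{lem:steer} removes one function at a time. In finite dimension this is enough to remove all of them.

\begin{theorem}\label{thm:block}
For every graph $H$ with positive parameters and every $U\subseteq V(H)$, the kernel $K_{U^\diamond}$ of
$H^\diamond$ equals a program on $U^\diamond$. The program can be chosen to depend only on $H[U]$ and its
parameters.
\end{theorem}

\begin{proof}
We use induction on $|U|$, starting with the empty program for $U=\emptyset$. Choose $x\in U$, and put
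$B=U^\diamond$ and $X=B\setminus M_x$. By induction, $K_X$ is a program. Every program $W$ on $B$ satisfies
$WK_B=K_BW=K_B$, so it suffices to find one that vanishes on $\ker K_B$.

Partition $\Omega$ into \emph{fibers} according to the configuration outside $B$. Programs on $B$ act on each
fiber separately and preserve the mean on it. We claim that every mean-zero function $f$ supported on a single
fiber is annihilated by some program on $B$.

If the configuration outside $B$ contains a neighbor of $M_x$, then $M_x$ is empty throughout the fiber, and
$K_Xf=0$. Otherwise, give each configuration $\sigma$ of the fiber a type. The type is $\sigma\cap M_x$ if this
set is nonempty. It is $\st5$ if $\sigma\cap X$ contains a neighbor of $M_x$, and $\st0$ in the remaining case.
All vertices of $M_x$ have the same neighbors outside $M_x$. Hence the probabilities of the types are
proportional to the weights in our table, with $\lambda=\lambda_x$ and some $\kappa\ge0$.

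The function $K_Xf$ depends on a configuration of the fiber only through its type. On such functions, the thinned
updates of the four vertices of $M_x$ act as $A_1^s,\dots,A_4^s$. The program $K_X$ acts as $A_5$, or as the
identity if $\kappa=0$. So the claim follows from Lemma~\ref{lem:steer}.

Now take a basis $f_1,\dots,f_k$ of $\ker K_B$ in which each function is supported on a single fiber. Choose
programs $W_1,\dots,W_k$ in turn so that $W_j$ annihilates $W_{j-1}\cdots W_1f_j$. Then $W_k\cdots W_1$ annihilates
every $f_j$, and therefore equals $K_B$.

For the last assertion, note that the configuration outside $B$ matters only through the set of diamonds in $B$
that it forces to be empty. Apply the first assertion to the graph obtained from $H[U]$ by attaching a pendant
vertex to each vertex. In that graph every set of diamonds in $B$ can occur in this way, so the resulting program
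works in any surroundings.
\end{proof}

We apply this to periodic graphs. A \emph{cell} consists of a finite graph $F$, positive parameters $\lambda_x$ on
its vertices, and a relation $R\subseteq V(F)\times V(F)$. The \emph{strip} $H_N$ consists of $N$ copies of $F$,
called layers, with $x$ in layer $i$ joined to $y$ in layer $i+1$ whenever $(x,y)\in R$.

For a configuration of $H_N^\diamond$, the \emph{pattern} of a layer is the independent set of $F$ that records
its nonempty diamonds. With $\Lambda_x$ as in (\ref{eq:effective}), the \emph{transfer matrix} on patterns is
\[
T(I,J)=\mathbf 1\{(I\times J)\cap R=\emptyset\}\prod_{x\in J}\Lambda_x .
\]
We have $T^2(I,J)\ge T(I,\emptyset)T(\emptyset,J)>0$, so $T$ has a simple Perron eigenvalue $\theta>0$.

\begin{theorem}\label{thm:strip}
Fix a cell. There are constants $C,c>0$, depending only on the cell, with the following properties.
\begin{itemize}
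\item[(a)] If $\theta$ is the only nonzero eigenvalue of $T$, then every $H_N^\diamond$ has a schedule with
$\Tmix(\epsilon)\le C\log(1/\epsilon)$ for all $\epsilon\le1/4$.
\item[(b)] Otherwise, for all large $N$, every schedule on $H_N^\diamond$ has $\Tmix\ge c\log N$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By the Jordan form of $T$, there are $r\ge2$ and positive vectors $\phi,\psi$ such that
$T^k(I,J)=\theta^k\phi(I)\psi(J)$ for all $k\ge r$. If $N<r$, apply Theorem~\ref{thm:block} to the whole graph and
use Lemma~\ref{lem:doeblin}. Otherwise choose $0=i_0<i_1<\dots<i_m=N+1$ with all gaps in $[r,2r)$. Regard layers
$0$ and $N+1$ as empty, and call $i_1,\dots,i_{m-1}$ the \emph{cut layers}.

For $1\le j<m$, let block $j$ consist of the layers strictly between $i_{j-1}$ and $i_{j+1}$. Suppose this block
is resampled while the two layers bounding it have patterns $I$ and $I'$. Then layer $i_j$ receives pattern $J$
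with probability proportional to
\[
T^{i_j-i_{j-1}}(I,J)\,T^{i_{j+1}-i_j}(J,I'),
\]
and hence proportional to $\psi(J)\phi(J)$. So the new configuration of layer $i_j$ has a law $\nu$ that does not
depend on the previous state.

Perform three rounds. First resample the odd blocks, then the even blocks, and then each set of layers strictly
between $i_{j-1}$ and $i_j$, for $1\le j\le m$. Each block contains just one cut layer. So after two rounds the cut
layers are independent with law $\nu$, whatever the initial state was. The law after the third round is therefore
also independent of the initial state. As all rounds preserve $\pi$, their product is $K_V$.

The sets resampled in a single round are disjoint, have no edges between them, and contain fewer than $4r$ layers
each. By Theorem~\ref{thm:block}, each can be resampled by a program of length bounded independently of $N$. Pad
these programs to a common length and run them simultaneously. Each step then offers at most one vertex from each
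set, and updates the offered vertices independently with prescribed probabilities. This is a schedule. We have
written $K_V$ as a product of boundedly many transition matrices of schedules, and Lemma~\ref{lem:doeblin}
applies.

(b) Let $\theta'\ne\theta$ be a nonzero eigenvalue. For $k\ge2$, consider the stochastic matrix
\[
Q_k(I,J)=\frac{T^k(I,J)\,T^k(J,\emptyset)}{T^{2k}(I,\emptyset)} .
\]
Take $2k-1$ consecutive layers, and let $S$ be the middle one. Obtain $D$ from these layers by deleting the
diamonds of the first layer that a pattern $I$ on its left would force to be empty. Then row $I$ of $Q_k$ is the
law of the pattern of $S$ under $\pi_D$, and $B_{k-2}(S)\subseteq D$.

Let $\delta$ be the largest total variation distance between two rows of $Q_k$. Each $2\times2$ minor of $Q_k$ has
absolute value at most $\delta$. All entries of $T^k$ are $\Theta(\theta^k)$, so rescaling rows and columns shows
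that each $2\times2$ minor of $T^k$ is $O(\delta\theta^{2k})$. The matrix formed by these minors has
$(\theta\theta')^k$ as an eigenvalue. It follows that $\delta\ge c_1|\theta'/\theta|^k$ for a constant $c_1>0$.

The strip contains $m=\lfloor N/(2k)\rfloor$ such segments, separated by unused layers. For
$k=\lceil c\log N\rceil+1$, with $c$ small and $N$ large, we have $m\delta^2>4$. Lemma~\ref{lem:static} now gives
$\Tmix>k-1$.
\end{proof}

\subsection{Connected Examples With a Common Fugacity}

It remains to find connected strips to which part (a) applies.

\begin{theorem}\label{thm:main}
Let $\lambda>0$ be algebraic. There are constants $\Delta$ and $C$, depending on $\lambda$, and arbitrarily large
connected graphs of maximum degree at most $\Delta$ with the following property. When all fugacities equal
$\lambda$, each of these graphs has a schedule with
\[
\Tmix(\epsilon)\le C\log(1/\epsilon)\qquad\text{for all }\epsilon\le1/4 .
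\]
\end{theorem}

\begin{proof}
Let $\Lambda=4\lambda+\lambda^2$. For a graph $J$, let $w(J)$ be the sum of $\Lambda^{|I|}$ over its nonempty
independent sets $I$. The \emph{join} of several graphs is their disjoint union together with all edges between
different graphs. Note that $w$ is additive under joins.

Let $F$ be the join of four graphs $F_{00},F_{01},F_{10},F_{11}$, of which only $F_{00}$ may have no vertices. Let
\[
R=\big(V(F_{01})\cup V(F_{11})\big)\times\big(V(F_{10})\cup V(F_{11})\big),
\]
and give every vertex the parameter $\lambda$. The graphs $H_N^\diamond$ are connected and have maximum degree at
most $12|V(F)|$.

A nonempty independent set $I$ of $F$ lies in a single $F_{\xi\eta}$, and we write $\xi(I)=\xi$ and $\eta(I)=\eta$.
Put $\xi(\emptyset)=\eta(\emptyset)=0$. Then $T(I,J)=(1-\eta(I)\xi(J))\Lambda^{|J|}$, and so
\[
T^2(I,J)=\sum_{\xi,\eta\in\{0,1\}}\big(1-\eta(I)\xi\big)\,W_{\xi\eta}\,\big(1-\eta\,\xi(J)\big)\Lambda^{|J|},
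\]
where
\[
W=\begin{pmatrix}1+w(F_{00})&w(F_{01})\\ w(F_{10})&w(F_{11})\end{pmatrix}.
\]
Thus $T^2$ has rank one, and Theorem~\ref{thm:strip}(a) applies, provided that
\begin{equation}\label{eq:rankone}
\big(1+w(F_{00})\big)\,w(F_{11})=w(F_{01})\,w(F_{10}).
\end{equation}

Since $\Lambda$ is algebraic and nonzero, there are an integer $k\ge1$ and an integer polynomial $g$ with $g(0)=0$
and $g(\Lambda)=k$. We can write $g(z)$ as an integer combination of the polynomials $(1+z)^j-1$ with $j\ge1$. The
edgeless graph on $j$ vertices has $w=(1+\Lambda)^j-1$. Collecting the positive and the negative coefficients, we
obtain two joins $J_+$ and $J_-$ of edgeless graphs with
\[
w(J_+)-w(J_-)=k .
\]
Here $J_-$ may have no vertices.

Let $F_{00}=J_-$, let $F_{01}$ be a single vertex, and let $F_{11}$ be a clique on $k$ vertices. Let $F_{10}$ be the
join of $J_+$ and $k-1$ copies of $J_-$, so that $w(F_{10})=k(1+w(J_-))$. Both sides of (\ref{eq:rankone}) then
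equal $k\Lambda(1+w(J_-))$.
\end{proof}

\begin{example}
For the uniform distribution on independent sets, $\lambda=1$ and $\Lambda=5$. Condition (\ref{eq:rankone}) holds
when $F$ is the complete graph on seven vertices and $F_{00},F_{01},F_{10},F_{11}$ have sizes $0,1,1,5$.
\end{example}

\begin{example}\label{ex:small}
Let $\lambda=\sqrt{4+k^{-2}}-2$ for an integer $k\ge5$, so that $\Lambda=k^{-2}$ and $\lambda\le1/(4k^2)$. Take
$F_{00},F_{01},F_{10},F_{11}$ to be cliques of sizes $0,k,k,1$. Both sides of (\ref{eq:rankone}) equal $k^{-2}$. The
maximum degree is at most $4k+2$ in $H_N$, and hence at most $16k+11$ in $H_N^\diamond$. Therefore
\[
b\le\max_v\sum_{w\in\mathcal N_v}\lambda_w\le\frac{16k+11}{4k^2}<1 .
\]
These graphs satisfy the hypothesis of (\ref{eq:LNS}), with $b\to0$ as $k\to\infty$. For each fixed $k$ they have
schedules whose mixing time is bounded independently of $n$.
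\end{example}

\section{Lower Bounds on the Mixing Time}\label{sec:lower}

We now turn to arbitrary connected graphs. We say that a schedule has \emph{range $r$} if the restrictions of
$\mathbf m$ to any vertex sets at pairwise distance greater than $r$ are independent. For example, the Luby
schedule used in \cite{FSY} gives the vertices independent uniform labels and selects the local maxima. It has
range $2$, and $q_v=1/(|\mathcal N_v|+1)$.

\begin{theorem}\label{thm:lower}
Let $G$ be a connected graph with $n$ vertices and maximum degree at most $\Delta$, where $\Delta\ge2$. Let
$0<\lambda_-\le\lambda_+<\infty$.
\begin{itemize}
\item[(a)] Suppose that all fugacities equal a transcendental number $\lambda$. For every $t\ge1$, if
$n\ge n_0(\lambda,\Delta,t)$, then every schedule has $\Tmix>t$.
\item[(b)] Suppose that $G$ is bipartite and all fugacities lie in $[\lambda_-,\lambda_+]$. Then every schedule has
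$\Tmix\ge c\log n$.
\item[(c)] Suppose that the fugacities are independent random variables in $[\lambda_-,\lambda_+]$ with densities
at most $\rho$. Then, with probability at least $1-e^{-\sqrt n/8}$, every schedule has $\Tmix\ge c\log n$. The
schedule may depend on the fugacities.
\item[(d)] For arbitrary positive fugacities, every schedule of range $r$ has $\Tmix\ge c\log n$.
\end{itemize}
Parts (b)--(d) hold for $n\ge n_0$, where $n_0$ and $c>0$ depend only on $\Delta$ and on those of
$\lambda_-,\lambda_+,\rho,r$ that appear in the hypothesis.
\end{theorem}

For (a)--(c) we need lower bounds on correlations. Let $u$ and $v$ be at distance $t\ge1$, and put $D=B_t(v)$. Let
$\Gamma$ be the vertex set of a shortest path from $v$ to $u$. Let $\partial\Gamma$ be the set of vertices of
$D\setminus\Gamma$ with a neighbor in $\Gamma$. Define
\[
\Phi=Z_D^2\,\Cov_{\pi_D}(\sigma_u,\sigma_v).
\]
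This is an integer polynomial in the fugacities, of degree at most two in each. The following properties come from
a standard switching argument (compare \cite{BS,Bencs}), which we give in the Appendix.

\begin{lemma}\label{lem:cov}
\begin{itemize}
\item[(i)] When all fugacities are set equal to one variable, $\Phi$ is not the zero polynomial.
\item[(ii)] If $G$ is bipartite, then all coefficients of $(-1)^t\Phi$ are nonnegative.
\item[(iii)] Setting the fugacities on $\partial\Gamma$ to zero turns $\Phi$ into
$\Phi_0=(-1)^t\lambda^\Gamma Z_{D\setminus(\Gamma\cup\partial\Gamma)}^2$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A ball of radius $j$ has at most $\Delta^{j+1}$ vertices. So for $t\ge1$ we can greedily choose
$m\ge n\Delta^{-2t-2}$ vertices $v_i$ at pairwise distance at least $2t+2$. The balls $D_i=B_t(v_i)$ are disjoint
and have no edges between them. In each application below $m\ge2$, so by connectivity there is a vertex $u_i$ at
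distance exactly $t$ from $v_i$. Put $S_i=\{v_i\}$ and $D_i'=D_i\setminus\{u_i\}$. Then
\[
\big|\pi_{D_i}(\sigma_{v_i}=1)-\pi_{D_i'}(\sigma_{v_i}=1)\big|
=\frac{\delta_i}{\pi_{D_i}(\sigma_{u_i}=0)}\ge\delta_i,
\qquad \delta_i=\big|\Cov_{\pi_{D_i}}(\sigma_{u_i},\sigma_{v_i})\big| .
\]
By Lemma~\ref{lem:static}, it is enough in (a)--(c) to bound many of the $\delta_i$ from below.

\medskip\noindent
(a) Since $\lambda$ is transcendental, Lemma~\ref{lem:cov}(i) gives $\delta_i>0$. For fixed $\Delta$ and $t$, there
are finitely many possibilities for $(G[D_i],u_i,v_i)$ up to isomorphism. Hence $\delta_i\ge\delta$ for some
$\delta=\delta(\lambda,\Delta,t)>0$, and $m\delta^2>4$ once $n$ is large.

\medskip\noindent
(b) Use the notation of Lemma~\ref{lem:cov} for one of the balls. We have $|\Gamma|=t+1$,
$|\partial\Gamma|\le\Delta(t+1)$, and
$Z_D\le(1+\lambda_+)^{|\Gamma|+|\partial\Gamma|}Z_{D\setminus(\Gamma\cup\partial\Gamma)}$. Part (iii) of the lemma
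therefore gives
\begin{equation}\label{eq:phi0}
\frac{|\Phi_0|}{Z_D^2}\ge\Big(\frac{\lambda_-}{(1+\lambda_+)^{2\Delta+2}}\Big)^{t+1}\ge e^{-C_1t}
\end{equation}
for a constant $C_1$, whether or not $G$ is bipartite. In the bipartite case, part (ii) gives
$|\Phi|\ge|\Phi_0|$, and so $\delta_i\ge e^{-C_1t}$. For $t=\lceil c\log n\rceil$, with $c$ small and $n$ large, we
have $me^{-2C_1t}>4$.

\medskip\noindent
(c) Let $w\in V$, and let $z\ne0$ be a complex number. If $|z|\ge2\lambda_+$, then $|1-\lambda_w/z|\ge1/2$.
Otherwise $|1-\lambda_w/z|\ge|\lambda_w-\operatorname{Re}z|/(2\lambda_+)$, and
\[
\mathbb E\log|\lambda_w-\operatorname{Re}z|\ge\rho\int_{-1}^1\log|y|\,dy=-2\rho .
\]
By factoring, there is a constant $C_2>0$ such that every polynomial $g$ of degree at most two with $g(0)\ne0$
satisfies
\[
\mathbb E\log|g(\lambda_w)|\ge\log|g(0)|-C_2 .
\]
Pass from $\Phi_0$ to $\Phi$ by restoring the fugacities on $\partial\Gamma$ one at a time. At each step, apply this
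inequality conditionally on all the other fugacities. We obtain
$\mathbb E\log|\Phi|\ge\mathbb E\log|\Phi_0|-C_2|\partial\Gamma|$. With (\ref{eq:phi0}), this gives
$\mathbb E[-\log\delta_i]\le C_3t$ for a constant $C_3$.

Since $\delta_i\le1$, Markov's inequality shows that $\delta_i\ge e^{-2C_3t}$ with probability at least $1/2$. These
events are independent, because the balls are disjoint. By Hoeffding's inequality, at least $m/4$ of them occur
with probability at least $1-e^{-m/8}$. Take $t=\lceil c\log n\rceil$, with $c$ so small that $m\ge\sqrt n$ and
$(m/4)e^{-4C_3t}>4$ for large $n$. Now apply Lemma~\ref{lem:static} to the balls for which the event occurs.

\medskip\noindent
(d) Here we adapt the positivity argument of Hayes and Sinclair \cite{HS}. Adjacent vertices are never selected
together, so every edge has an endpoint $v$ with $q_v\le1/2$. There are thus at least $n/(\Delta+1)$ such vertices.
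Among them choose $m\ge n\Delta^{-2t-r-2}/(\Delta+1)$ vertices $v_i$ at pairwise distance greater than $2t+r+1$.

Let $f(\sigma)=\sigma_{v_i}$ and $g=f-\pi(f)$. Each $K_{\mathbf m}$ is an orthogonal projection in $L^2(\pi)$, and it
fixes $g$ if $v_i\notin\mathbf m$. Hence $P$ is positive semidefinite and
$\langle g,Pg\rangle\ge\langle g,g\rangle/2$. Jensen's inequality for the spectral measure of $g$ gives
\[
\pi(P^tf\mid\sigma_{v_i}=1)-\pi(P^tf\mid\sigma_{v_i}=0)=\frac{\langle g,P^tg\rangle}{\langle g,g\rangle}\ge2^{-t}.
\]
So there are $x_i,y_i\in\Omega$ with $P^tf(x_i)-P^tf(y_i)\ge2^{-t}$.

The variable $\sigma_{v_i}(t)$ is determined by the initial state, the update sets and the coins inside
$B_t(v_i)$. We may therefore take $x_i,y_i\subseteq B_t(v_i)$, and then $\bigcup_ix_i$ and $\bigcup_iy_i$ are
independent sets. From either of these two starting states the variables $\sigma_{v_i}(t)$ are independent, because
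the schedule has range $r$. Lemma~\ref{lem:test} applies with $\delta=2^{-t}$ and $t=\lceil c\log n\rceil$, for $c$
small and $n$ large.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower}(a) together give the characterization stated in the Introduction.

\begin{corollary}\label{cor:iff}
Let all fugacities equal $\lambda>0$. There is a family of arbitrarily large connected graphs of bounded degree,
with schedules whose mixing times are bounded, if and only if $\lambda$ is algebraic.
\end{corollary}

\begin{remark}
Connectivity is needed in Corollary~\ref{cor:iff}. If $F$ is a single vertex and $R=\emptyset$, then $T$ has rank
one. So disjoint unions of diamonds have schedules with bounded mixing time at every common fugacity.
\end{remark}

\begin{remark}
The bounds of \cite{LNS} depend on the schedule only through the probabilities $q_v$. These probabilities do not
determine the order of the mixing time, even when $b$ is small. Take the fast schedule of Example~\ref{ex:small},
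and replace its update set by $\emptyset$ with probability $\Delta/(\Delta+1)$. The proof of
Lemma~\ref{lem:doeblin} still gives a bounded mixing time. Each $q_v$ is now at most $1/(\Delta+1)$. It is also
bounded away from zero, since finitely many programs are used and every vertex must be updated. Independent
thinning of the Luby schedule gives a schedule of range $2$ with exactly the same $q_v$. By (\ref{eq:LNS}) and
Theorem~\ref{thm:lower}(d), its mixing time is $\Theta(\log n)$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

On connected bounded-degree graphs with fugacities in a fixed compact subinterval of $(0,\infty)$, no schedule
improves the order of the $O(\log n)$ bound of \cite{LNS} if the graph is bipartite. With high probability, none
does if the fugacities are drawn independently from bounded densities. Nevertheless, there is no logarithmic lower
bound for all graphs and all schedules. At every algebraic fugacity, and at no other common fugacity, suitable
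large connected graphs of bounded degree mix in constant time. For a fixed transcendental fugacity we have shown
that the mixing time must tend to infinity on such graphs, but we do not know how slowly it can grow.

\appendix

\section{Proof of Lemma~\ref{lem:cov}}

\begin{proof}
Expressing the covariance through two independent samples gives
\[
\Phi=\frac12\sum_{I,J}\lambda^I\lambda^J(I_u-J_u)(I_v-J_v),
\]
where $I$ and $J$ range over the independent sets of $G[D]$. A pair contributes only if both $u$ and $v$ lie in the
symmetric difference $I\triangle J$.

Suppose that $u$ and $v$ lie in different components of $G[I\triangle J]$. Exchange $I$ and $J$ on the component of
$u$. No vertex of that component has a neighbor in $I\cup J$ outside the component, so the two new sets are
independent. This operation is an involution that preserves $\lambda^I\lambda^J$ and reverses the sign of the term.
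All such terms therefore cancel.

In each remaining term, $I\triangle J$ contains a path from $v$ to $u$. Its vertices alternate between $I$ and $J$,
so the term has sign $(-1)^\ell$, where $\ell$ is the length of the path.

(i) Every remaining term has total degree $|I|+|J|\ge\ell+1\ge t+1$. Those of degree $t+1$ have $\ell=t$, so they
all have the same sign. At least one exists, since we can split $\Gamma$ into its two sets of alternate vertices.
Hence the coefficient of degree $t+1$ is nonzero.

(ii) In a bipartite graph, $\ell$ always has the parity of $t$.

(iii) When the fugacities on $\partial\Gamma$ vanish, only pairs that avoid $\partial\Gamma$ contribute. The induced
path on $\Gamma$ is a component of $G[D\setminus\partial\Gamma]$. So in a remaining term, $I$ and $J$ split $\Gamma$
in one of the two alternating ways. On $D\setminus(\Gamma\cup\partial\Gamma)$ they are arbitrary independent sets.
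Summing over these choices gives $\Phi_0$.
\end{proof}

\end{document}
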